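# A Short Proof of the Risk Bound for Combining Predictions of Insurance Claims

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the risk bound that Ye et al. (2022) state for ARM-Tweedie, a method for combining predictions of claim costs. There are three results. First, the optimal rate follows in a few lines from one bound on the weights, without a sequential argument. Second, the arithmetic–geometric mean inequality, applied to one extra policy and to one extra claim, gives the theorem with its stated constant. This also closes a gap, because the published proof treats a different, sequential estimator. Third, the bound for that estimator has a short proof of its own, which halves the published constant.

## 1. Introduction

An insurer often has several predictions of claim cost and does not know which is best. A standard model for such costs is the compound Poisson–gamma, or Tweedie, distribution (Jørgensen and Paes de Souza 1994). Ye et al. (2022) proposed ARM-Tweedie, which fits the candidates on half of the data and weights them by their Tweedie likelihoods on the other half. Their Theorem 1 says that the combination of $K$ candidates is as accurate as the best one, up to a constant factor and a term of order $(\log K)/n$.

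Several techniques lead to bounds of this kind. Barron (1987), Yang (2001), Catoni (2004), and Juditsky et al. (2008) averaged the weights over all sample sizes and used a telescoping product. The proof of Ye et al. follows this route. Barron and Cover (1991) and Zhang (2006) used fractional powers of likelihood ratios, which need no averaging. Leung and Barron (2006) analyzed unaveraged weights in fixed design through Stein's identity, and Dalalyan and Tsybakov (2008) extended this approach beyond Gaussian noise. Høgsgaard et al. (2026) treated random design by a leave-one-out argument, for bounded losses and sufficiently tempered weights.

However, ARM-Tweedie neither averages over sample sizes nor tempers its weights, and its loss is unbounded. In particular, it is not a special case of the algorithm analyzed in the published proof (Remark 3). We know of no earlier complete proof of the theorem as stated.

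We make three contributions. First, we obtain the rate for ARM-Tweedie directly from a fractional-power lemma. The lemma is of the type used by Zhang (2006), and we claim no novelty for it. Second, we reach the stated constant by adding one policy and then one claim to the data. These moves are counterparts of the leave-one-out and Stein arguments above. The inequalities that control them are, as far as we know, new. Third, we shorten the proof for the sequential algorithm and improve its constant.

Two questions guide the paper. Is a sequential argument needed? Where does the constant come from?

Section 2 describes the model, Section 3 states the algorithms and theorems, and Section 4 answers the two questions. The proofs are in Appendices A and B.

## 2. General Methodology

### 2.1. Data Model

Fix $1<p<2$ and a known dispersion $\sigma_0^2$. For $\mu>0$, put
$$
\lambda(\mu)=\frac{\mu^{2-p}}{(2-p)\sigma_0^2},\qquad \beta(\mu)=\frac{\mu^{1-p}}{(p-1)\sigma_0^2},\qquad \gamma=\frac{2-p}{p-1}.
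$$
A Tweedie variable with mean $\mu$ is the total of a Poisson$(\lambda(\mu))$ number of independent gamma claims with shape $\gamma$ and rate $\beta(\mu)$. Its variance is $\sigma_0^2\mu^p$. With respect to a measure that does not depend on $\mu$, its density is
$$
q_\mu(y)=\exp\{-\beta(\mu)y-\lambda(\mu)\}.
$$
The policies $(x_i,y_i)_{i=1}^n$ are i.i.d., with $x_i\sim P$ and $y_i\mid x_i\sim q_{f(x_i)}$.

### 2.2. Measure of Prediction Accuracy

The risk of an estimator $\hat f$ is $E\|f-\hat f\|^2$, where $\|g\|^2=\int g^2\,dP$. Squared error controls the expected log-likelihood ratio. Indeed, differentiating $\beta$ and $\lambda$ shows that, for $\mu,\mu'\ge B_1>0$ and $y\sim q_\mu$,
$$
E\log\frac{q_\mu(y)}{q_{\mu'}(y)}=\int_\mu^{\mu'}\frac{s-\mu}{\sigma_0^2s^p}\,ds\le C_1(\mu-\mu')^2,\qquad C_1:=\frac1{2\sigma_0^2B_1^p}.\tag{1}
$$

## 3. Model Combination

### 3.1. ARM-Tweedie

**Algorithm 1** (ARM-Tweedie; Ye et al. 2022).

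- Divide the data at random into halves $S_1$ and $S_2$.
- Fit the $K$ candidate procedures on $S_1$, giving $\hat f^1,\dots,\hat f^K$.
- Form $\sum_k w^k\hat f^k$, where the weights $w^k\propto\prod_{i\in S_2}q_{\hat f^k(x_i)}(y_i)$ sum to one.
- Let $\hat\delta$ be the average of these combinations over $L\ge1$ random splits.

*Remark 1.* For $L>1$, the original description averages the weights without saying which split supplies the fits. We keep each split's weights with its own fits. For fixed candidate predictions, as in the data analysis of Ye et al., this is the same as averaging the weights.

**Assumptions.**

1. The function $f$ and all fitted candidates take values in $[B_1,B_2]$, where $0<B_1\le B_2<\infty$.
2. The dispersion satisfies $0<\sigma_0^2\le\overline\sigma^2$.

**Theorem 1.** *Under Assumptions 1 and 2, the output of Algorithm 1 satisfies*
$$
E\|f-\hat\delta\|^2\le 4\left(B_2^2+\overline\sigma^2B_2^p\right)\min_{1\le k\le K}\left\{\frac2n\log K+C_1E\|f-\hat f^k\|^2\right\}.
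$$

*Remark 2.* Ye et al. describe $C_1$ as depending on $\sigma_0$ and $p$, but the constant in their proof also contains $B_1^{-p}$. Some dependence on the range is unavoidable, since the case $K=1$ forces $4(B_2^2+\overline\sigma^2B_2^p)C_1\ge1$.

### 3.2. The Sequential Algorithm

The following is Algorithm A1 of Ye et al., with the indexing and the known dispersion used in their proof.

**Algorithm 2.**

- Choose $1\le N\le n$ and positive prior weights $\pi^k$ that sum to one.
- For $1\le i\le N$, fit $\hat f_i^k$ on policies $1,\dots,i$ and $N+1,\dots,n$.
- Put $\delta_i=\sum_kw_i^k\hat f_i^k$, where the weights $w_i^k\propto\pi^k\prod_{l<i}q_{\hat f_l^k(x_{l+1})}(y_{l+1})$ sum to one.
- Output $\tilde\delta=N^{-1}\sum_{i=1}^N\delta_i$.

*Remark 3.* Algorithm 1 is not a special case of Algorithm 2. Take two distinct constant candidates. Algorithm 2 gives candidate $k$ a total weight of at least $\pi^k/N$, whatever the data. In Algorithm 1, large responses drive the weight of the smaller candidate arbitrarily close to zero.

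**Theorem 2.** *Under Assumptions 1 and 2, the output of Algorithm 2 satisfies*
$$
E\|f-\tilde\delta\|^2\le 2\left(B_2^2+\overline\sigma^2B_2^p\right)\inf_k\left\{\frac1N\log\frac1{\pi^k}+\frac{C_1}N\sum_{i=1}^NE\|f-\hat f_i^k\|^2\right\}.
$$

This is the inequality reached in the appendix of Ye et al., with 2 in place of 4 and with an explicit $C_1$.

## 4. Conclusions and Discussion

**Is a sequential argument needed?** No. The proof of Theorem 1 uses no auxiliary algorithm, refitting, or chain rule. The bound with 8 in place of 4 needs only Lemma A1 and the Cauchy–Schwarz inequality (Remark A1). The rest of Appendix A serves only to gain the last factor of two.

For the sequential algorithm itself, Appendix B keeps the classical telescoping product. It removes the product-space integrals, the convexity of the Kullback–Leibler divergence, and the Hellinger distance. The single line (1) replaces the published two-stage divergence estimate.

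**Where does the constant come from?** Its two parts have separate sources. The term $4B_2^2$ is the cost of predicting a policy that was not used in the weights. The term $4\sigma_0^2B_2^p$ is the cost of the noise in the claims.

## Appendix A. Proof of Theorem 1

By convexity of $\|\cdot\|^2$, it suffices to treat one split. Condition on the split and on $S_1$, so that the functions $f_k=\hat f^k$ are fixed. Put
$$
m=n/2,\qquad V=\sigma_0^2B_2^p,\qquad M=B_2^2+V.
$$
Number the policies in $S_2$ from $1$ to $m$, and add an independent policy $m+1$. Define
$$
r_k(x,y)=\frac{q_{f_k(x)}(y)}{q_{f(x)}(y)}.
$$
Fix a candidate $j$ and let $D=-E\log r_j(x_1,y_1)$. By (1), $0\le D\le C_1\|f-f_j\|^2$.

### A.1. A Bound on the Weights

**Lemma A1.** *Let $\Lambda_k=\prod_{i\le s}r_k(x_i,y_i)$, $w_k=\Lambda_k/\sum_l\Lambda_l$, and $0\le\alpha\le1$. If the integrable random variables $A_k$ satisfy $E[\Lambda_k^\alpha e^{A_k}]\le1$ for every $k$, then*
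$$
E\sum_kw_kA_k\le\log K+\alpha sD.
$$

*Proof.* We have $w_k\le w_k^\alpha\le(\Lambda_k/\Lambda_j)^\alpha$, so Jensen's inequality gives
$$
\sum_kw_kA_k\le\log\sum_kw_ke^{A_k}\le\log\sum_k\Lambda_k^\alpha e^{A_k}-\alpha\log\Lambda_j .
$$
Take expectations and use Jensen's inequality again. ∎

From now on, $v_k$ denotes the weights for $s=m$, which are those of Algorithm 1, and $w_k$ denotes the weights for $s=m+1$. Write $E'$ for the average over one response $y\sim q_{f(x)}$, with everything else fixed. Put
$$
h_k(x)=1-E'\sqrt{r_k(x,y)}\ge0,\qquad H_k=\int h_k\,dP .
$$
For $s=m$ we have $E\sqrt{\Lambda_k}=(1-H_k)^m\le e^{-mH_k}$. The lemma with $\alpha=1/2$ and $A_k=mH_k$ therefore gives
$$
E\sum_kv_kH_k\le\frac{\log K}m+\frac D2.\tag{A1}
$$

*Remark A1.* The rate already follows. Both $E'y^2$ and $E'[y^2r_k]$ are at most $M$. The Cauchy–Schwarz step used by Ye et al. gives
$$
(f_k-f)^2=\big(E'[y(r_k-1)]\big)^2\le E'\big[y^2(\sqrt{r_k}+1)^2\big]\,E'(\sqrt{r_k}-1)^2\le8Mh_k .
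$$
By convexity and (A1), $E\|f-\sum_kv_kf_k\|^2\le 8M(\log K)/m+4MD$. This remark is not used below.

### A.2. Adding One Policy

Let $(x,y)$ be policy $m+1$, and define the in-sample risk
$$
R=E\Big(f(x)-\sum_kw_kf_k(x)\Big)^2 .
$$
By symmetry, $R$ is unchanged if $x$ is replaced by any $x_i$ with $i\le m$.

Write $r_k=r_k(x,y)$ and $\bar r=\sum_kv_kr_k$. By the arithmetic–geometric mean (AM–GM) inequality,
$$
w_k=v_kr_k/\bar r\ge v_k\big(2\sqrt{r_k}-\bar r\big).
$$
Since $E'\bar r=1$, we get $E'w_k\ge v_k(1-2h_k(x))$. The probability vectors $(v_k)$ and $(E'w_k)$ are thus within total variation distance $2\sum_kv_kh_k(x)$. The averages of $f_k(x)$ under these vectors differ by at most $B_2$ times that distance. The map $z\mapsto(f(x)-z)^2$ is convex and $2B_2$-Lipschitz on $[0,B_2]$, so
$$
\Big(f(x)-\sum_kv_kf_k(x)\Big)^2\le E'\Big(f(x)-\sum_kw_kf_k(x)\Big)^2+4B_2^2\sum_kv_kh_k(x).
$$
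As $x$ is independent of $(v_k)$, taking expectations and using (A1) gives
$$
E\Big\|f-\sum_kv_kf_k\Big\|^2\le R+4B_2^2\Big(\frac{\log K}m+\frac D2\Big).\tag{A2}
$$

### A.3. Adding One Claim

Realize each response as the total of its claims. The claim sizes of a policy with mean $\mu$ form a Poisson process on $(0,\infty)$. Since $\lambda(\mu)\beta(\mu)^\gamma$ does not depend on $\mu$, its intensity is a fixed multiple of $t^{\gamma-1}e^{-\beta(\mu)t}\,dt$. Let $\nu$ be this finite measure for $\mu=B_2$. For $\mu\le B_2$ the intensity is then $u_\mu\,d\nu$, where
$$
u_\mu(t)=e^{-(\beta(\mu)-\beta(B_2))t}\in(0,1],\qquad\int t\,u_\mu\,d\nu=\mu,\qquad\int t^2\,d\nu=V .
$$

We use two standard identities for a Poisson process $\Pi$ with finite intensity $a\,d\nu$. For $g\ge0$ and bounded $F$,
$$
E\prod_{t\in\Pi}g(t)=\exp\int(g-1)a\,d\nu,\qquad E\sum_{t\in\Pi}F(t,\Pi)=E\int F(t,\Pi\cup\{t\})\,a(t)\,\nu(dt).\tag{A3}
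$$
Both follow by conditioning on the number of points. The second is Mecke's formula (Last and Penrose 2017, Theorem 4.1).

Fix a policy $i\le m+1$, with claims $\Pi_i$. Write $a=u_{f(x_i)}$, $b_k=u_{f_k(x_i)}$, and $\bar b=\sum_kw_kb_k$. Then
$$
r_k(x_i,y_i)=e^{\int(a-b_k)d\nu}\prod_{t\in\Pi_i}\frac{b_k(t)}{a(t)} .
$$
We will apply Lemma A1 to the scores
$$
\xi_{ik}=\sum_{t\in\Pi_i}\big(a(t)-b_k(t)\big)+\int c(a,b_k)\,d\nu,\qquad c(a,b):=a+b-2ab-2(1-b)\sqrt{ab}.
$$

**The weighted score dominates the risk.** Adding a claim $t$ to $\Pi_i$ changes $w_k$ to $w_kb_k(t)/\bar b(t)$. Also, $1-b_k\ge0$, and $ab_k/\bar b\ge2\sqrt{ab_k}-\bar b$ by AM–GM. Hence
$$
\begin{aligned}
\sum_kw_k\frac{ab_k}{\bar b}(a-b_k)&=a^2-a+\sum_kw_k(1-b_k)\frac{ab_k}{\bar b}\\
&\ge a^2-a+\sum_kw_k(1-b_k)\big(2\sqrt{ab_k}-\bar b\big)=(a-\bar b)^2-\sum_kw_k\,c(a,b_k).
\end{aligned}
$$
Apply Mecke's formula to $\Pi_i$, conditionally on $x_i$ and the other policies, and then use the Cauchy–Schwarz inequality:
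$$
E\sum_kw_k\xi_{ik}\ge E\int(a-\bar b)^2d\nu\ge\frac1V\,E\Big(\int t\,(a-\bar b)\,d\nu\Big)^2=\frac RV.\tag{A4}
$$

**The score satisfies the hypothesis of the lemma.** For numbers $a,b\in(0,1]$,
$$
e^{(a-b)/2}\le1+a-\sqrt{ab}.
$$
To see this, note that $z\mapsto\log(1+a-z\sqrt a)+z^2/2$ has derivative $(z-\sqrt a)(1-z\sqrt a)/(1+a-z\sqrt a)$. Its minimum on $[0,1]$ is therefore $a/2$, attained at $z=\sqrt a$. Now take $z=\sqrt b$.

By AM–GM and this inequality,
$$
4a^{1/4}b^{3/4}e^{(a-b)/4}\le2\sqrt{ab}+2be^{(a-b)/2}\le2\sqrt{ab}+2b\big(1+a-\sqrt{ab}\big)=a+3b-c(a,b).
$$
The first identity in (A3) now gives
$$
E\big[r_k(x_i,y_i)^{3/4}e^{\xi_{ik}/4}\,\big|\,x_i\big]=\exp\Big\{\frac14\int\Big(4a^{1/4}b_k^{3/4}e^{(a-b_k)/4}-a-3b_k+c(a,b_k)\Big)d\nu\Big\}\le1 .
$$
The policies are independent, so Lemma A1 applies with $s=m+1$, $\alpha=3/4$, and $A_k=\frac14\sum_i\xi_{ik}$. Together with (A4), it yields
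$$
R\le4V\Big(\frac{\log K}{m+1}+\frac{3D}4\Big).
$$

Substituting into (A2), we obtain
$$
E\Big\|f-\sum_kv_kf_k\Big\|^2\le4(B_2^2+V)\Big(\frac2n\log K+C_1\|f-f_j\|^2\Big).
$$
Average over $S_1$, minimize over $j$, and use $V\le\overline\sigma^2B_2^p$. ∎

## Appendix B. Proof of Theorem 2

For $i<N$, let $z_i$ be policy $i+1$, and let $z_N$ be a fresh policy. Then $z_i$ is independent of $(w_i^k,\hat f_i^k)_k$. Writing $z_i=(x,y)$, put $r_i^k=q_{\hat f_i^k(x)}(y)/q_{f(x)}(y)$ and $r_i=\sum_kw_i^kr_i^k$. The product of the $r_i$ telescopes, so for every $j$,
$$
\prod_{i=1}^Nr_i=\sum_k\pi^k\prod_{i=1}^Nr_i^k\ge\pi^j\prod_{i=1}^Nr_i^j.\tag{B1}
$$

Let $E'$ average over $y$ alone. Then $E'r_i=1$, and both $E'y^2$ and $E'[y^2r_i]$ are at most $M=B_2^2+\sigma_0^2B_2^p$. Since $y\ge0$, the error $\delta_i(x)-f(x)$ is the difference of the nonnegative numbers $E'[y(r_i-1)_+]$ and $E'[y(1-r_i)_+]$. Its square is at most the larger of their squares. Applying the Cauchy–Schwarz inequality to each gives
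$$
(\delta_i(x)-f(x))^2\le M\,E'\frac{(r_i-1)^2}{\max(1,r_i)}\le2M\,E'\int_1^{r_i}\frac{s-1}s\,ds=-2M\,E'\log r_i .
$$
The middle inequality uses only $s\le\max(1,r_i)$; this comparison is familiar from concentration of measure (Samson 2000). By convexity, (B1), and (1),
$$
E\|f-\tilde\delta\|^2\le-\frac{2M}N\sum_{i=1}^NE\log r_i\le\frac{2M}N\Big(\log\frac1{\pi^j}+C_1\sum_{i=1}^NE\|f-\hat f_i^j\|^2\Big).
$$
Take the infimum over $j$ and use $\sigma_0^2\le\overline\sigma^2$. ∎

## References

Barron, A. R. 1987. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. New York: Springer, pp. 85–91.

Barron, A. R., and T. M. Cover. 1991. Minimum complexity density estimation. *IEEE Transactions on Information Theory* 37: 1034–54.

Catoni, O. 2004. *Statistical Learning Theory and Stochastic Optimization*. Lecture Notes in Mathematics 1851. Berlin: Springer.

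Dalalyan, A., and A. B. Tsybakov. 2008. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning* 72: 39–61.

Høgsgaard, M. M., P. Rebeschini, and T. Wegel. 2026. Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247.

Jørgensen, B., and M. C. Paes de Souza. 1994. Fitting Tweedie's compound Poisson model to insurance claims data. *Scandinavian Actuarial Journal* 1994: 69–93.

Juditsky, A., P. Rigollet, and A. B. Tsybakov. 2008. Learning by mirror averaging. *Annals of Statistics* 36: 2183–206.

Last, G., and M. Penrose. 2017. *Lectures on the Poisson Process*. Cambridge: Cambridge University Press.

Leung, G., and A. R. Barron. 2006. Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory* 52: 3396–410.

Samson, P.-M. 2000. Concentration of measure inequalities for Markov chains and Φ-mixing processes. *Annals of Probability* 28: 416–61.

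Yang, Y. 2001. Adaptive regression by mixing. *Journal of the American Statistical Association* 96: 574–88.

Ye, C., L. Zhang, M. Han, Y. Yu, B. Zhao, and Y. Yang. 2022. Combining predictions of auto insurance claims. *Econometrics* 10: 19. arXiv:1808.08982. Theorem and algorithm numbers refer to the 2022 version.

Zhang, T. 2006. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics* 34: 2180–210.
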